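\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}_\sigma}

\begin{document}

\title{A sharp threshold for the generalization of Gaussian RBF interpolation on low-dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear supervised embedding is computed only at the training samples, and it is commonly extended to new data by interpolation with Gaussian radial basis functions (RBFs). Existing guarantees for this procedure assume that the interpolator is regular, or that the labels come from the native space of the kernel. We remove these assumptions and determine the kernel scales $\sigma$ at which the extension generalizes. For $N$ random samples from separated classes of intrinsic dimension $D$, the extension of the label encoding, or of any embedding that is analytic near each class, converges whenever $N^{-1/D}\operatorname{polylog}N\le\sigma\le cN^{-1/(2D)}$. The upper limit is sharp up to a constant factor in every dimension. We construct a noise-free, linearly separable problem on which, at every scale $\sigma\ge CN^{-1/(2D)}$, the interpolator diverges at most test points and the classification error stays bounded away from zero. In particular, every fixed scale fails on this problem. For classes that touch, we prove convergence up to the scale $N^{-3/(4D)}$. The analysis rests on a new bound for the inverse of a random Gaussian kernel matrix.
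\end{abstract}

\noindent\textbf{Keywords:} Manifold learning, classification, out-of-sample extensions, RBF interpolation, Runge phenomenon

\section{Introduction}

Data classes often lie on sets whose dimension is much smaller than that of the ambient space. Supervised manifold learning exploits this structure by mapping the training samples to a few coordinates in which the classes are separated; see, for example, the variant of Laplacian eigenmaps \citep{BN03} due to \citet{RD12}. A nonlinear embedding of this kind says nothing about a new sample until it has been interpolated. The performance of the classifier thus depends on how an interpolator behaves between randomly placed points.

\citet{VG18} studied this question. They bounded the classification error under a condition relating the margin of the embedding to the regularity of the interpolator. For Gaussian RBFs they also argued that the scale must be neither too small nor too large. Their condition involves the interpolation coefficients, which solve a random and severely ill-conditioned linear system. It was left open whether, and at which scales, Gaussian interpolation actually generalizes.

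Standard theory does not settle this, even when each class is mapped to a single point. The usual error bounds apply to functions in the native space of the kernel \citep{W05}, and that space contains no function equal to a nonzero constant on an open set \citep{SHS06}. The labels can be approximated by native functions, but interpolation may amplify the approximation error exponentially. In this work we identify the scale at which the amplification overtakes the approximation. For classes of intrinsic dimension $D$ it is
\[
\sigma\asymp N^{-1/(2D)},
\]
the square root of the typical spacing of the samples.

In Section \ref{sec:pos}, we bound the inverse of the kernel matrix in terms of the typical spacing instead of the smallest one. We then prove generalization bounds below the critical scale, with no hypothesis on the interpolator. If the class supports are smooth and the scale exceeds the spacing by a power of $N$, then with high probability every point of every class is classified correctly. We also treat classes with no gap between them, in a narrower range of scales.

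In Section \ref{sec:neg}, we show that the critical scale cannot be increased. In each dimension we give two classes, separated by a hyperplane with a positive margin, on which Gaussian interpolation misclassifies a fixed fraction of the test samples at all larger scales. This is a Runge phenomenon for random nodes in several variables. We then compare our results with earlier work, and conclude in Section \ref{sec:conc}. All proofs are in the appendices.

\section{Performance bounds for Gaussian RBF extensions}
\label{sec:pos}

\subsection{Notation and problem formulation}

Let $Q=[-1,1]^n$, and write $\|g\|_E=\sup_E|g|$. The data follow a probability measure $\nu$ with support $\M\subset Q$, and each point of $\M$ belongs to one of finitely many classes. We denote by $B_r(x)$ the open Euclidean ball, and by $\mathcal N(r,\M)$ the least number of balls of radius $r$ that cover $\M$.

\begin{definition}
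\label{def:dim}
The measure $\nu$ has intrinsic dimension $D\ge1$, with constant $A$, if
\[
\nu(B_r(x))\le Ar^D\quad(x\in\R^n,\ r>0),\qquad \mathcal N(r,\M)\le Ar^{-D}\quad(0<r\le1).
\]
It is smooth if, in addition, $D$ is an integer, $\M$ is the union of the images of finitely many $C^\infty$ maps $\chi_l:[0,1]^D\to Q$, and $\nu$ dominates a positive multiple of the image of Lebesgue measure under each $\chi_l$.
\end{definition}

A density bounded above and below on a compact $D$-dimensional submanifold gives a smooth measure. The first part of the definition also admits fractal supports.

An embedding is a measurable map $y:\M\to[-1,1]^d$. It is observed at independent samples $x_1,\dots,x_N$ from $\nu$, which are almost surely distinct. With
\[
K(x,x')=e^{-\|x-x'\|^2/\sigma^2},\qquad \Phi=\big(K(x_i,x_j)\big)_{i,j=1}^N,
\]
its out-of-sample extension is the unique function $f=\sum_j c_jK(\cdot,x_j)$, $c_j\in\R^d$, such that $f(x_i)=y(x_i)$ for all $i$. A test sample $x$ is drawn independently from $\nu$. If the images of any two classes under $y$ are separated by a hyperplane with margin $\gamma$, the corresponding linear classifier labels $x$ correctly whenever $\|f(x)-y(x)\|<\gamma/2$. Our upper bounds are therefore stated for $f-y$.

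Throughout, we put
\[
k=N^{1/D},
\]
so that $1/k$ is the typical spacing. The native space of $K$ is $\Hs$, with norm $\|\cdot\|_\sigma$. In this section $c$ and $C$ are positive constants depending only on $n$, $D$ and $A$. The phrase ``for large $N$'' always refers to a threshold independent of $\sigma$.

\subsection{Conditioning of the interpolation system}

\begin{theorem}
\label{thm:cond}
Let $\nu$ have intrinsic dimension $D$, let $N\ge4$, and let $\log N\le t\le k$. With probability at least $1-e^{-t}$, simultaneously for all $\sigma>0$,
\begin{equation}
\label{eq:cond}
\log\|\Phi^{-1}\|\le C\big(k\log(1+k\sigma^2)+t^2\big)\le C\big(k^2\sigma^2+t^2\big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{pf:cond}. The classical bound of \citet{NSW94} has an exponent of order $\sigma^2/q^2$, where $q$ is the smallest distance between two samples. For uniform random samples $q$ is of order $k^{-2}$, which gives the exponent $k^4\sigma^2$. Theorem \ref{thm:cond} shows that close pairs and clusters cost only an additive term. The reason is that a random sample splits into a few well separated subsets whose inverse separations add up to $O(k)$.

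\subsection{Out-of-sample interpolation with separated classes}

\begin{definition}
Let $0<\Delta\le1$. An embedding is $\Delta$-analytic if each of its coordinates extends to a holomorphic function bounded by $1$ on
\[
\{u+iv:\ u,v\in\R^n,\ \operatorname{dist}(u,\M)<\Delta,\ \|v\|<\Delta\}.
\]
\end{definition}

This set need not be connected. If the class supports are at distance at least $2\Delta$ from each other, every embedding that is constant on each class is $\Delta$-analytic. This includes the label encoding. More generally, an embedding that is real analytic in a neighborhood of each class is $\Delta$-analytic for some $\Delta$, after rescaling its values.

\begin{theorem}
\label{thm:pos}
Let $\nu$ have intrinsic dimension $D$ and let $y$ be $\Delta$-analytic. There is $c\in(0,1]$ such that the following holds for large $N$ and every scale with
\begin{equation}
\label{eq:sub}
\sigma^2\le c\,\Delta\,N^{-1/D}.
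\end{equation}
\begin{enumerate}[(i)]
\item With probability at least $1-\exp(-k^{1/3})$, each coordinate of $f$ has native norm at most $C\sigma^{-n}$.
\item Over the training and test samples,
\[
\Pb\Big(\|f(x)-y(x)\|_\infty>\frac1N\Big)\le\frac{Cd\,(\log N)^{n+1}}{N\sigma^D}.
\]
\item Suppose also that $\nu$ is smooth and that $\sigma\ge k^{-1+\eta}$ for a fixed $\eta\in(0,1/2)$. There is $\beta>0$, depending only on $D$ and $\eta$, such that with probability at least $1-\exp(-N^\beta)$,
\[
\max_l\|(f-y)\circ\chi_l\|_{C^1([0,1]^D)}\le\frac1N .
\]
\end{enumerate}
\end{theorem}

The theorem is proved in Appendix \ref{pf:pos}. Part (i) is the main step. The embedding need not have a finite native norm, and $\|\Phi^{-1}\|$ may be exponentially large in $k$. Nevertheless, the norm of the interpolator grows only polynomially in $1/\sigma$.

For an embedding with a fixed margin, part (ii) bounds the misclassification probability. Under the hypotheses of part (iii), this probability is at most $\exp(-N^\beta)$. The derivatives of $f$ along the classes also converge. Regularity of the interpolator on the class supports, which was a hypothesis in \citet{VG18}, is thus a conclusion in this range of scales.

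\subsection{Out-of-sample interpolation with touching classes}

When two classes touch, their label encoding is discontinuous. We then need to know how far the effect of a discontinuity spreads. Let $u_j$ be the Gaussian interpolator with $u_j(x_i)=\delta_{ij}$.

\begin{lemma}
\label{lem:local}
For any distinct $x_1,\dots,x_N\in\R^n$ and any $\sigma>0$, let $L=\log(12N\|\Phi^{-1}\|)$. Then
\[
|u_j(x)|\le\exp\Big(L-\frac{\|x-x_j\|}{\sigma\sqrt L}\Big)\qquad\text{for all }x\in\R^n .
\]
\end{lemma}

Let $\partial_R$ be the set of points $x\in\M$ such that $y$ is not constant on $\M\cap B_R(x)$.

\begin{theorem}
\label{thm:touch}
Let $\nu$ have intrinsic dimension $D$ and let $y$ be any embedding. For large $N$ and $(\log N)/k\le\sigma\le k^{-3/4}$,
\[
\Pb\Big(\|f(x)-y(x)\|_\infty>\frac2N\Big)\le\nu(\partial_R)+\frac{C(\log N)^{n+1}}{N\sigma^D},\qquad R=Ck^3\sigma^4 .
\]
If $\nu$ is smooth and $\sigma\ge k^{-1+\eta}$ for a fixed $\eta>0$, the last term can be replaced by $2/N$.
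\end{theorem}

Both statements are proved in Appendix \ref{pf:touch}. Suppose that the class boundaries have measure zero. Then the interpolated label encoding is consistent whenever $\sigma=o(N^{-3/(4D)})$ and $N\sigma^D/(\log N)^{n+1}\to\infty$. If $\nu$ is smooth and $\nu(\partial_R)=O(R)$, the scale $\sigma=k^{-1+\eta}$ with $\eta<1/4$ gives an error of $O(N^{-(1-4\eta)/D})$.

\section{Failure of generalization above the critical scale}
\label{sec:neg}

Condition \eqref{eq:sub} was obtained by comparing two upper bounds, so it could be an artifact of the proof. We now show that it is not.

\subsection{Lower bounds for two linearly separable classes}

Let $n=D$ be a positive integer and let $x^1$ denote the first coordinate of $x$. For $\varepsilon,\rho\in(0,1/4]$, define
\begin{equation}
\label{eq:ex}
S=\{x\in Q:|x^1|\ge\tfrac12\},\qquad
\nu=(1-\varepsilon)\operatorname{Unif}(S)+\varepsilon\operatorname{Unif}(\rho S),\qquad
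y(x)=\operatorname{sign}x^1 .
\end{equation}
Each class is a union of two boxes, and the hyperplane $x^1=0$ separates the classes with margin $\rho$. The measure is smooth of intrinsic dimension $D$, and $y$ is $(\rho/2)$-analytic, so all of Theorem \ref{thm:pos} applies. In the embedding domain, both the maximum-margin classifier and the nearest-neighbor classifier output $\operatorname{sign}f(x)$ once both classes have been sampled. The example can be placed in a coordinate subspace of any larger ambient space without changing $f$ on $\M$.

\begin{theorem}
\label{thm:neg}
For every $D$ there are $\varepsilon,\rho>0$ such that the problem \eqref{eq:ex} has the following properties at the scales
\begin{equation}
\label{eq:super}
\sigma^2\ge\rho^{-2}N^{-1/D}.
\end{equation}
\begin{enumerate}[(i)]
\item With probability tending to one, simultaneously for all these scales,
\[
\nu\big\{x:\ |f(x)-y(x)|\ge\exp(N^{1/D})\big\}\ge1-2\varepsilon .
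\]
\item For large $N$ and each of these scales,
\[
\Pb\big(\operatorname{sign}f(x)\ne y(x)\big)\ge\varepsilon .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:neg}. Above the critical scale, $f$ behaves like a polynomial of degree $O(k)$. Fitting the change of sign in the small set $\rho S$ forces such a polynomial to be exponentially large on most of $S$, which gives (i).

A large value can still have the correct sign, so (ii) needs a further argument. If almost all leave-one-out predictions were large and correct, almost all coefficients $c_j$ would have the sign opposite to their label. We exclude this by pairing the interpolator with a low-degree polynomial that vanishes at the exceptional samples.

\subsection{The range of admissible scales}

Call a sequence of scales \emph{admissible in dimension $D$} if $f(x)-y(x)\to0$ in probability for every measure of intrinsic dimension $D$ and every embedding that is $\Delta$-analytic for some $\Delta$.

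\begin{corollary}
\label{cor:window}
Let $D$ be a positive integer and $\sigma=N^{-\theta}$. These scales are admissible if
\[
\frac1{2D}<\theta<\frac1D,
\]
and they are not admissible if $\theta<1/(2D)$ or $\theta>1/D$.
\end{corollary}

The corollary is proved in Appendix \ref{pf:window}. The two kinds of failure are different. For $\theta>1/D$, test samples are mapped close to the origin, although the sign of $f$ may still be informative. For $\theta<1/(2D)$, the classification itself can fail. This second range includes every fixed scale. It also includes the choice $\sigma\asymp N^{-1/n}$ discussed by \citet{VG18}, if $n$ is taken to be the ambient dimension and $n>2D$.

\subsection{Discussion of the results in relation with previous results}

The closest earlier work is one-dimensional. \citet{PD05} reduced Gaussian interpolation with equally spaced centers to polynomial interpolation, and described its Runge phenomenon by potential theory. The scaling $\sigma^2\asymp1/N$, which is our critical scale for $D=1$, already appears in their analysis. The effect of the scale on this phenomenon was studied further by \citet{FZ07} and \citet{B10}, and \citet{Y13} treated general nodes on the line. In several variables, \citet{HMNW12} obtained estimates outside the native space for infinite regular grids, and \citet{NWW06} obtained them for scattered nodes and kernels of finite smoothness. To our knowledge, neither direction of the threshold was known for Gaussian interpolation at random nodes in several variables. For a recent critical discussion of the Gaussian kernel, see \citet{KO26}.

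In learning theory, \citet{BMM18} observed that interpolating kernel classifiers often perform well. \citet{BHMM19} gave a bound for noise-free Gaussian interpolation of targets in the native space. The negative results of \citet{RZ19} for the Laplace kernel concern noisy labels. So do those of \citet{M22} and \citet{MVS24} for the Gaussian kernel, which also rely on a Gaussian model for the kernel eigenfunctions. \citet{BS24} discuss the limits of such models. Theorem \ref{thm:neg} uses neither noise nor such a model. With regularization, Gaussian kernels are known to adapt to the intrinsic dimension \citep{HS21}. Our results concern exact interpolation.

Several ingredients of the proofs are classical. We bound $\|\Phi^{-1}\|$ by multiplying functions that vanish on separated subsets, a familiar device in interpolation theory. The recursion used to find these subsets is of the type studied by \citet{DR14}. Lemma \ref{lem:local} uses the exponential conjugation of \citet{CT73}, and the leave-one-out identity in Appendix \ref{pf:neg} is that of \citet{R99}. The comparison of accuracy at the nodes with growth between them is in the spirit of \citet{PTK11}.

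\section{Conclusions}
\label{sec:conc}

We have located the largest kernel scale at which Gaussian RBF interpolation is guaranteed to generalize on separated classes. It is of order $N^{-1/(2D)}$, where $D$ is the intrinsic dimension. Between the sample spacing and this scale, the interpolator is regular on the classes. Above it, clean labels and a positive margin do not prevent a constant error.

The results have limits. The critical exponent is intrinsic, but the constants and the powers of $\log N$ depend on the ambient dimension. The threshold is sharp in the worst case, and particular distributions may tolerate larger scales. Theorem \ref{thm:pos} does not cover graph-based embeddings whose coordinates vary roughly within a class. Finally, we do not know whether the scale $N^{-3/(4D)}$ for touching classes is sharp.

\appendix

\section{Proof of the results in Section \ref{sec:pos}}

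\subsection{Auxiliary facts}

The norm of $\Hs$ is translation invariant, and \citep{SHS06}
\begin{equation}
\label{eq:native}
g(x)=e^{-\|x\|^2/\sigma^2}\sum_\alpha a_\alpha x^\alpha
\quad\Longrightarrow\quad
\|g\|_\sigma^2=\sum_\alpha a_\alpha^2\,\alpha!\,(\sigma^2/2)^{|\alpha|}.
\end{equation}
The space consists of all such functions with finite norm. By the Cauchy--Schwarz inequality, they are entire and satisfy
\begin{equation}
\label{eq:growth}
|g(z)|\le\|g\|_\sigma\exp\big(2\|\operatorname{Im}z\|^2/\sigma^2\big),\qquad z\in\mathbb C^n .
\end{equation}
The interpolator of a vector $v\in\R^N$ has squared norm $v^T\Phi^{-1}v$, and no function in $\Hs$ taking these values has a smaller norm. The interpolator of $g\in\Hs$ is its orthogonal projection onto the span of the $K(\cdot,x_j)$.

\begin{lemma}
\label{lem:poly}
If $p=\sum_\alpha a_\alpha x^\alpha$ is a real polynomial of total degree at most $m\ge1$, then
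\[
\sum_\alpha|a_\alpha|\le e^{nm}\|p\|_Q,\qquad
\big\|p\,e^{-\|x\|^2/\sigma^2}\big\|_\sigma\le(1+nm\sigma^2/2)^m\|p\|_Q .
\]
\end{lemma}

\begin{proof}
V.~Markov's coefficient inequality \citep{R90} gives $|q^{(l)}(0)|\le m^l\|q\|_{[-1,1]}$ for univariate polynomials of degree at most $m$. Applying it in each variable gives $|a_\alpha|\le m^{|\alpha|}\|p\|_Q/\alpha!$, and the first claim follows.

By \eqref{eq:native}, the squared norm in the second claim is at most $\|p\|_Q^2\sum_{l\le m}(ms)^l/l!$, where $s=nm\sigma^2/2$. This sum is at most $(1+s)^me^{ms/(1+s)}\le(1+s)^{2m}$.
\end{proof}

We use two standard sampling bounds \citep{BEHW89,DGL96}. If $g$ ranges over a linear space of dimension at most $V$, then the sets $\{g>0\}$ form a family of VC dimension at most $V$, as do their complements. Consider such a family and $N\ge V$ independent samples.
\begin{itemize}
\item[(V1)] If $\delta N\ge8$, the probability that some set of measure greater than $\delta$ contains no sample is at most $2(2eN/V)^V2^{-\delta N/2}$.
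\item[(V2)] The probability that the empirical and true measures of some set differ by more than $\delta$ is at most $8(eN/V)^Ve^{-N\delta^2/32}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:cond}}
\label{pf:cond}

We first present three lemmas. A set is $r$-separated if its distinct points are at $\ell_\infty$-distance at least $r$.

\begin{lemma}
\label{lem:split}
Under the hypotheses of Theorem \ref{thm:cond}, the following holds with probability at least $1-e^{-t}$. Distinct samples are at distance at least $e^{-Ct}$. Moreover, the sample is a union of $J\le Ct$ sets $Z_l$, where $Z_l$ is $r_l$-separated, $0<r_l\le1$, and $\sum_l1/r_l\le Ck$.
\end{lemma}

\begin{proof}
The probability that two samples are closer than $\delta$ is at most $N^2A\delta^D$. Hence the first claim fails with probability at most $e^{-t}/2$.

Put $b=2^{D+1}$, and choose $a\in(0,1]$ with $2bAn^{D/2}a^D\le1$. Let $T$ be the least integer with $2^{-T}\le a/k$. For $0\le i\le T$, call the half-open dyadic cubes of side $2^{i-T}$ the cubes of level $i$.

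Each cube of level $0$ receives the samples it contains. Every cube keeps one of the points it receives, if there is one, and passes the others to its parent. Let $R_B$ be the number of points received by a cube $B$, and let $W$ be the total number passed on by the cubes of level $T$.

First suppose that the number of samples is Poisson with mean $2N$. Counts in disjoint cubes are then independent. Set $S_B=\log\E\,b^{R_B}$. We claim that, at level $i$,
\begin{equation}
\label{eq:park}
S_B\le2bN\nu(B)\,2^{-Di}\le1 .
\end{equation}
The second inequality follows from $\nu(B)\le A(\sqrt n\,2^{i-T})^D$ and the choice of $a$. The first holds at level $0$, where $S_B=2N\nu(B)(b-1)$. For integers $R\ge0$ we have $b^{(R-1)_+}-1\le(b^R-1)/b$. Thus $S_B\le1$ implies
\[
\log\E\,b^{(R_B-1)_+}\le(e^{S_B}-1)/b\le2^{-D}S_B .
\]
Summing over the children of a cube proves \eqref{eq:park} by induction.

Only $3^n$ cubes of level $T$ meet $Q$, so $\E\,b^W\le e^{3^n}$. The number $W$ cannot decrease when samples are added, and the Poisson variable is at least $N$ with probability at least $1/2$. For exactly $N$ samples we therefore have $\Pb(W\ge m)\le2e^{3^n}b^{-m}$. So $W\le Ct$, except with probability $e^{-t}/2$.

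Split the points kept at level $i$ into $2^n$ sets according to the parities of the indices of their cubes. Each set is $2^{i-T}$-separated. Make each of the $W$ remaining points a singleton, with $r_l=1$. There are at most $2^n(T+1)+W\le Ct$ sets, and $\sum_l1/r_l\le2^{n+1}2^T+W\le Ck$.
\end{proof}

\begin{lemma}
\label{lem:sep}
Let $Z\subset Q$ be $r$-separated, and let $x_0\in Q$ be at distance at least $\delta$ from $Z$, where $r,\delta\in(0,1]$. There is a polynomial $w$ of degree at most $C/r$ with $w(x_0)=1$, $w|_Z=0$ and $\|w\|_{2Q}\le C/\delta$.
\end{lemma}

\begin{proof}
Let $m$ be odd and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. On $[-1,1]$ we have $|\mathsf T_m(s)|\le\min(1,m|s|)$, and $|\mathsf T_m'(0)|=m$. Hence
\[
\psi(x)=\prod_{i=1}^n\Big(\frac{\mathsf T_m(x^i/3)}{m\,x^i/3}\Big)^{2n}
\]
is a polynomial of degree at most $2n^2m$. It satisfies $\psi(0)=1$ and
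\[
0\le\psi(x)\le\min\big\{1,\ (3/(m\|x\|_\infty))^{2n}\big\}\qquad\text{on }3Q .
\]

At most one point $z_0\in Z$ has $\|z_0-x_0\|_\infty<r/2$. Remove it, if it exists, and add $x_0$. This gives an $(r/2)$-separated set $Z'$.

For $x\in2Q$, at most one point of $Z'$ is at $\ell_\infty$-distance less than $r/4$ from $x$, and at most $C2^{in}$ points are within distance $2^ir$. Summing over dyadic shells, the points at distance at least $r/4$ contribute at most $C(mr)^{-2n}$ to $\sum_{z\in Z'}\psi(x-z)$. Choose $m\le C/r$ so that this contribution is at most $1/2$.

The matrix $(\psi(z-z'))_{z,z'\in Z'}$ is then within $1/2$ of the identity in the $\ell_\infty$ operator norm. So there are coefficients $|b_z|\le2$ such that $w=\sum_zb_z\psi(\cdot-z)$ equals $1$ at $x_0$ and $0$ on the rest of $Z'$. Also $\|w\|_{2Q}\le3$. If $z_0$ exists, multiply $w$ by $\langle x-z_0,x_0-z_0\rangle/\|x_0-z_0\|^2$, which is at most $3\sqrt n/\delta$ in absolute value on $2Q$.
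\end{proof}

\begin{lemma}
\label{lem:card}
Under the hypotheses of Theorem \ref{thm:cond}, the following holds with probability at least $1-e^{-t}$. Let $x_0\in Q$ be either a sample or a point at distance at least $1/4$ from all samples. Then some polynomial $w$ of degree at most $Ck$ equals $1$ at $x_0$, vanishes at all samples other than $x_0$, and satisfies $\|w\|_{2Q}\le e^{Ct^2}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:sep} to each set $Z_l\setminus\{x_0\}$ from Lemma \ref{lem:split}, and multiply the polynomials. The degrees add up to at most $Ck$, and the product is bounded by $(Ce^{Ct})^J$.
\end{proof}

We can now prove the theorem.

\begin{proof}
Let $w_j$ be given by Lemma \ref{lem:card} for $x_0=x_j$. The function $w_jK(\cdot,x_j)$ takes the values $\delta_{ij}$ at the samples. Since $x_j+Q\subset2Q$, Lemma \ref{lem:poly} and translation invariance give
\[
(\Phi^{-1})_{jj}^{1/2}\le\|w_jK(\cdot,x_j)\|_\sigma\le(1+Ck\sigma^2)^{Ck}e^{Ct^2}.
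\]
Now use $\|\Phi^{-1}\|\le\operatorname{tr}\Phi^{-1}$, $\log N\le t$, and $\log(1+Cs)\le C\log(1+s)$ for $C\ge1$. The event in Lemma \ref{lem:card} does not depend on $\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}
\label{pf:pos}

\begin{proof}
We treat one coordinate at a time, and write $y$ also for its holomorphic extension. For large $N$, condition \eqref{eq:sub} implies $\sigma<\Delta$.

\emph{Part (i).} Let $U\subset2Q$ be the open $\Delta$-neighborhood of $\M$. Let $W$ and $W'$ be independent, each with density $(\pi\sigma^2)^{-n/2}e^{-\|w\|^2/\sigma^2}$. Define
\[
g=(\pi\sigma^2)^{-n/2}\int_UK(\cdot,u)\,\operatorname{Re}\E\big[y(u+iW')\mathbf 1_{\|W'\|<\Delta}\big]\,du .
\]
Since $\|K(\cdot,u)\|_\sigma=1$, we have $\|g\|_\sigma\le C\sigma^{-n}$. For $x\in\M$,
\[
g(x)=\operatorname{Re}\E\big[y(x+W+iW')\mathbf 1_{x+W\in U}\mathbf 1_{\|W'\|<\Delta}\big].
\]
Both indicators equal one on the event $E=\{\|W+iW'\|<\Delta\}$. The law of $W+iW'$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $\E[y(x+W+iW')\mathbf 1_E]=y(x)\Pb(E)$. Since $\E\exp(\|W+iW'\|^2/(2\sigma^2))=2^n$, we obtain
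\[
\|g-y\|_\M\le2\Pb(E^c)\le2^{n+1}e^{-\Delta^2/(2\sigma^2)}.
\]

Write $f$ as the sum of the interpolators of $g$ and of $y-g$. The first has norm at most $\|g\|_\sigma$. By Theorem \ref{thm:cond} with $t=k^{1/3}$, and by \eqref{eq:sub}, the second has norm at most
\[
\sqrt{N\|\Phi^{-1}\|}\;\|g-y\|_\M\le2^{n+1}\sqrt N\exp\Big(Cc\Delta k+Ck^{2/3}-\frac{\Delta k}{2c}\Big).
\]
Choose $c$ so that $Cc\le1/(4c)$. The right-hand side is then at most $1$ for large $N$.

On this event, \eqref{eq:growth} shows that $h=f-y$ is holomorphic and
\begin{equation}
\label{eq:hol}
|h|\le C\sigma^{-n}\quad\text{on the complex ball of radius $\sigma$ about each point of $\M$.}
\end{equation}

\emph{Part (ii).} We may assume $\sigma\ge1/k$, since otherwise the bound is trivial. Fix a Borel partition of $\M$ into at most $C\sigma^{-D}$ cells, each contained in a ball of radius $\sigma/2$ centered in $\M$.

By \eqref{eq:hol} and Cauchy's estimates on complex lines, the Taylor polynomial of degree $m$ at such a center approximates $h$ on the cell within $C\sigma^{-n}2^{-m}$. Take $m\le C\log N$ so that this error is at most $1/(2N)$. Taking real parts gives a real piecewise polynomial $p$ with $\|h-p\|_\M\le1/(2N)$.

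The set $\{p^2>1/(4N^2)\}$ contains $\{|h|>1/N\}$, and it contains no training sample. It belongs to a fixed family of VC dimension at most $V=\lceil C\sigma^{-D}(\log N)^n\rceil$. We may assume $V\le N$, as otherwise the claim is trivial. By (V1), the measure of the set is at most $CV(\log N)/N$, except with probability $1/N$. This exceptional probability and the one in part (i) are absorbed into the stated bound.

\emph{Part (iii).} Put $s=k^{-1+\eta/2}$, and divide $[0,1]^D$ into equal subcubes of side between $s/2$ and $s$. Each image of a subcube under a map $\chi_l$ has measure at least a fixed multiple of $s^D$, and $Ns^D=N^{\eta/2}$. For large $N$, all these images therefore contain a sample, except with probability $\exp(-N^{\eta/3})$. On this event, $h\circ\chi_l$ has a zero in every subcube.

Fix an integer $m\ge2$. Below, $C_m$ may depend on $m$ and on the maps $\chi_l$. By \eqref{eq:hol} and the chain rule, $\|h\circ\chi_l\|_{C^m}\le C_m\sigma^{-n-m}$.

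Consider a cubical block of subcubes, with a sufficiently large number of subcubes per side depending only on $m$ and $D$. By Markov's derivative inequality, the supremum on the block of a polynomial of degree less than $m$ is at most twice its supremum on any set meeting every subcube. Apply this to a Taylor polynomial of $h\circ\chi_l$ on the block, and apply Markov's inequality again to its gradient. We obtain
\[
\|h\circ\chi_l\|_{C^1}\le C_ms^{m-1}\sigma^{-n-m}\le C_mk^{\,n+1-\eta m/2}.
\]
For a large enough fixed $m$, this is at most $1/N$ for large $N$. Any $\beta<\min\{\eta/3,1/(3D)\}$ is therefore allowed.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local} and Theorem \ref{thm:touch}}
\label{pf:touch}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $a\in\R^n$ have norm $1/(\sigma\sqrt L)$, and put $(\Phi_a)_{lj}=e^{\langle a,x_l-x_j\rangle}\Phi_{lj}$. If $\xi$ is a centered Gaussian vector with covariance $2\sigma^{-2}I$, then $K(x,x')=\E\,e^{i\langle\xi,x-x'\rangle}$. Completing the square gives, for real $v$,
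\[
v^T\Phi_av=e^{\sigma^2\|a\|^2/4}\;\E\Big[\Big|\sum_jv_je^{i\langle\xi,x_j\rangle}\Big|^2\cos Z\Big],\qquad Z=\frac{\sigma^2\langle\xi,a\rangle}2 .
\]
The variable $Z$ is Gaussian with variance $1/(2L)$, so $\Pb(|Z|>1)\le2e^{-L}$. Also $\cos Z\ge\frac12-\frac32\mathbf 1_{|Z|>1}$, and the squared sum is at most $N\|v\|^2$. The expectation is therefore at least
\[
\tfrac12v^T\Phi v-3Ne^{-L}\|v\|^2\ge\frac{\|v\|^2}{4\|\Phi^{-1}\|}.
\]
Hence $\|\Phi_a^{-1}\|\le4\|\Phi^{-1}\|$.

The entries of $\Phi_a^{-1}$ are $e^{\langle a,x_l-x_j\rangle}(\Phi^{-1})_{lj}$. Choosing the direction of $a$ separately for each entry yields
\[
|(\Phi^{-1})_{lj}|\le4\|\Phi^{-1}\|\,e^{-\|x_l-x_j\|/(\sigma\sqrt L)}.
\]
We also have $K(x,x_l)\le e^{1/(4L)}e^{-\|x-x_l\|/(\sigma\sqrt L)}$, and $e^{1/(4L)}\le3$ because $\|\Phi^{-1}\|\ge1$. Insert both bounds in $u_j(x)=\sum_l(\Phi^{-1})_{lj}K(x,x_l)$ and use the triangle inequality.
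\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:touch}]
By Theorem \ref{thm:cond} with $t=\log N$, we have $L\le Ck^2\sigma^2$ with probability at least $1-1/N$. With a suitable constant in the definition of $R$, this gives $R\ge3\sigma L^{3/2}$. Lemma \ref{lem:local} then shows that $|u_j(x)|\le e^{-2L}\le(12N)^{-2}$ whenever $\|x-x_j\|\ge R$.

Let $u=\sum_ju_j$ be the interpolator of the constant $1$. For $x\in\M\setminus\partial_R$, only samples outside $B_R(x)$ contribute to
\[
f(x)-y(x)u(x)=\sum_j\big(y(x_j)-y(x)\big)u_j(x).
\]
Each coordinate of this sum is thus at most $1/N$ in absolute value. It remains to bound $\Pb(|u(x)-1|>1/N)$. The constant function is $1$-analytic, and \eqref{eq:sub} holds for large $N$. Parts (ii) and (iii) of Theorem \ref{thm:pos} give the two stated bounds.
\end{proof}

\section{Proof of the results in Section \ref{sec:neg}}

\subsection{Proof of Theorem \ref{thm:neg}}
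\label{pf:neg}

In this proof $n=D$, and $C$ depends only on $D$. In particular, it does not depend on $\rho$. The threshold for ``large $N$'' may depend on $\rho$. Put
\[
\tau=\sigma\sqrt k ,
\]
so that \eqref{eq:super} reads $\tau\ge1/\rho$. We then have $e^{\|x\|^2/\sigma^2}\le e^{Dk}$ on $Q$.

Write $T_mg$ for the Taylor polynomial of $g$ at the origin of total degree at most $m$. By \eqref{eq:growth}, $|g|\le e^{2Dk}\|g\|_\sigma$ on the polydisc of radius $\tau$. Since $\tau\ge2$, Cauchy's estimates on complex lines give
\begin{equation}
\label{eq:taylor}
\|g-T_mg\|_Q\le e^{2Dk}\tau^{-m}\|g\|_\sigma,\qquad g\in\Hs .
\end{equation}

The Remez inequality of \citet{BG73} gives $\|p\|_Q\le(4D|Q|/|E|)^m\|p\|_E$ for polynomials of degree at most $m$ and sets $E\subset Q$ of positive Lebesgue measure $|E|$. Consequently, for $0<\theta<1$,
\begin{equation}
\label{eq:remez}
\big|\{x\in Q:\ |p(x)|<(\theta/(4D))^m\|p\|_Q\}\big|\le\theta|Q| .
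\end{equation}

Let $S_\pm=\{x\in S:\pm x^1>0\}$, so that $|S_\pm|=|Q|/4$. By \eqref{eq:remez} with $\theta=1/8$, the inequality
\begin{equation}
\label{eq:norming}
|p(x)|\ge(32D)^{-m}\|p\|_Q
\end{equation}
holds on at least half of $S_+$. The sets defined by \eqref{eq:norming} form a family of VC dimension at most $(2m+1)^D$. By (V2), there is $\beta=\beta(D)\in(0,1]$ with the following property. If $N'$ points are drawn uniformly from $S_+$ and $1\le m\le\beta(N')^{1/D}$, then with probability tending to one as $N'\to\infty$, every polynomial of degree at most $m$ satisfies \eqref{eq:norming} at no fewer than $N'/4$ of them. The same holds for $S_-$.

We now fix
\[
\varepsilon=\frac15\Big(\frac{\beta}{64D}\Big)^D,\qquad m_0=\lfloor\beta k/4\rfloor,\qquad m_\varepsilon=\lfloor\beta\varepsilon k/4\rfloor .
\]
The parameter $\rho$ will be required to lie below finitely many positive numbers that depend only on $D$.

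\begin{lemma}
\label{lem:good}
With probability tending to one, the training sample has the following properties.
\begin{enumerate}[(a)]
\item Every polynomial $p$ of degree at most $m_0$ satisfies $|p|\ge(32D)^{-m_0}\|p\|_Q$ at no fewer than $N/16$ samples in $S_+$.
\item Every polynomial $p$ of degree at most $m_\varepsilon$ satisfies $|p|\ge(32D)^{-m_\varepsilon}\|p\|_{\rho Q}$ at some sample in $\rho S_+$ and at some sample in $\rho S_-$.
\item There are polynomials $w_j$ of degree at most $Ck$ with $w_j(x_i)=\delta_{ij}$ and $\|w_j\|_Q\le\rho^{-Ck}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability tending to one, $S_+$ contains at least $N/4$ samples and each of $\rho S_\pm$ contains at least $\varepsilon N/4$. Conditioning on these counts and rescaling gives (a) and (b).

For (c), call the samples in $S$ outer and those in $\rho S$ inner. Apply Lemma \ref{lem:card} for the measure $\operatorname{Unif}(S)$ and $t=k^{1/3}$, once to the outer samples and once to the inner samples divided by $\rho$. In each case, add independent points to reach $N$ samples. For large $N$, the resulting polynomials are bounded by $e^k$ on $Q$ and have degree at most $m\le Ck$.

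Inner samples are at distance at least $1/4$ from $S$. So for every $j$ we obtain a polynomial $a_j$ that equals $1$ at $x_j$, vanishes at all outer samples other than $x_j$, and has $\|a_j\|_Q\le e^k$.

For inner $x_j$, we also obtain a polynomial $b_j$ that equals $1$ at $x_j$ and vanishes at the other inner samples. Lemma \ref{lem:poly} and rescaling give $\|b_j\|_Q\le\rho^{-m}e^{Dm+k}$. Since $\rho\le1/4$, this is at most $\rho^{-m'}/(2N)$ for an integer $m'\le Ck$.

For outer $x_j$, let $\ell(x)=(x^1/x_j^1)^{2m'}$. At the inner samples, $|\ell|\le(2\rho)^{2m'}\le\rho^{m'}$. Hence the polynomial
\[
\ell-\sum_{x_i\text{ inner}}\ell(x_i)\,b_i
\]
vanishes at the inner samples and differs from $\ell$ by at most $1/2$ on $Q$. Its value at $x_j$ is at least $1/2$. Divide it by this value to define $b_j$, so that $\|b_j\|_Q\le2\cdot4^{m'}+1$. In both cases, take $w_j=a_jb_j$.
\end{proof}

Define the power function and its maximum by
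\[
\Pi(x)=\sup\{|g(x)|:\ \|g\|_\sigma\le1,\ g(x_1)=\dots=g(x_N)=0\},\qquad\Pi^*=\max_Q\Pi .
\]

\begin{lemma}
\label{lem:blow}
Let $\rho$ be small enough. There are an integer $M\in[k,Ck]$ and a number $\lambda\in[e^{-Ck},1]$, depending only on $N$ and $D$, with the following property. For large $N$, every sample as in Lemma \ref{lem:good}, and every $\tau\ge1/\rho$,
\begin{gather}
\|f-T_Mf\|_Q\le\tau^{-k},\qquad\|g-T_Mg\|_Q\le\tau^{-k}\,\Pi^*\|g\|_\sigma\quad(g\in\Hs),\label{eq:trunc}\\
\Pi^*\le e^{Ck}\tau^{-m_0}.\label{eq:power}
\end{gather}
Moreover, the points $x\in S$ that satisfy
\begin{equation}
\label{eq:typical}
|f(x)-y(x)|\ge\max\Big\{e^k,\ \frac\lambda2\|f\|_Q\Big\},\qquad\Pi(x)\ge\frac\lambda2\,\Pi^*
\end{equation}
form a set of $\nu$-measure at least $1-2\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Truncation.} The function $e^{-\|x\|^2/\sigma^2}\sum_jy(x_j)e^{\|x_j\|^2/\sigma^2}w_j(x)$ interpolates the labels. By Lemmas \ref{lem:poly} and \ref{lem:good}(c), and since $\tau\ge1/\rho\ge4$,
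\[
\|f\|_\sigma\le Ne^{Dk}\rho^{-Ck}(1+C\tau^2)^{Ck}\le\tau^{Ck}.
\]
Counting dimensions gives a polynomial $p$, of degree at most $\lfloor k\rfloor$ in each variable, that vanishes at all samples and has $\|p\|_Q=1$. The function $p\,e^{-\|x\|^2/\sigma^2}$ has norm at most $\tau^{Ck}$, and its maximum modulus on $Q$ is at least $e^{-Dk}$. Hence $\Pi^*\ge\tau^{-Ck}$. These two bounds and \eqref{eq:taylor} give \eqref{eq:trunc} for a suitable $M\in[k,Ck]$.

\emph{The power function.} Suppose that $\|g\|_\sigma\le1$ and that $g$ vanishes at the samples. By \eqref{eq:taylor}, $|T_{m_0}g|\le e^{2Dk}\tau^{-m_0}$ at the samples. Lemma \ref{lem:good}(a) and another use of \eqref{eq:taylor} give
\[
\|g\|_Q\le\big((32D)^{m_0}+1\big)e^{2Dk}\tau^{-m_0},
\]
which proves \eqref{eq:power}.

\emph{Growth.} Put $\Lambda=\|T_Mf\|_Q$. By Lemma \ref{lem:poly}, the absolute values of the coefficients of $T_Mf$ sum to at most $e^{DM}\Lambda$. Therefore
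\[
\|f-T_{m_\varepsilon}f\|_{\rho Q}\le\delta:=\tau^{-k}+e^{DM}\Lambda\rho^{m_\varepsilon}.
\]
We have $f=\pm1$ at the samples in $\rho S_\pm$. By Lemma \ref{lem:good}(b), both $T_{m_\varepsilon}f-1$ and $T_{m_\varepsilon}f+1$ are bounded by $(32D)^{m_\varepsilon}\delta$ on $\rho Q$. They differ by $2$, so $\delta\ge(32D)^{-k}$. If $\rho\le1/(64D)$, then $\tau^{-k}\le\frac12(32D)^{-k}$, and we conclude that
\[
\Lambda\ge e^{-Ck}\rho^{-m_\varepsilon}.
\]
Set $\lambda=(\varepsilon/(24D))^M$. Since $m_\varepsilon\ge\beta\varepsilon k/8$ for large $N$, we can take $\rho$ so small that $\lambda\Lambda\ge e^{2k}$ and $\tau^{-k}\le\lambda/4$.

\emph{Typical points.} Choose $g^*$ of unit norm that vanishes at the samples and has $\|g^*\|_Q=\Pi^*$. Apply \eqref{eq:remez} with $\theta=\varepsilon/6$ to the three polynomials $T_Mf-1$, $T_Mf+1$ and $T_Mg^*$. The exceptional sets have total volume at most $\varepsilon|Q|/2=\varepsilon|S|$. Their complement in $S$ has $\nu$-measure at least $(1-\varepsilon)^2\ge1-2\varepsilon$. On this complement, \eqref{eq:trunc} gives
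\[
|f(x)-y(x)|\ge\lambda(\Lambda-1)-1,\qquad
\Pi(x)\ge|g^*(x)|\ge\big(\lambda(1-\tau^{-k})-\tau^{-k}\big)\Pi^* .
\]
Together with $\|f\|_Q\le\Lambda+1$, these inequalities imply \eqref{eq:typical}.
\end{proof}

We are now ready to prove the theorem.

\begin{proof}
Part (i) follows from Lemmas \ref{lem:good} and \ref{lem:blow}, since the event in Lemma \ref{lem:good} does not depend on $\sigma$.

For part (ii), fix a large $N$ and a scale with $\tau\ge1/\rho$. Suppose that the misclassification probability is less than $\varepsilon$. Draw $N+1$ samples, and let $F=\sum_jc_jK(\cdot,x_j)$ interpolate all their labels. Let $f_j$, $\Pi_j$ and $\Pi_j^*$ refer to the $N$ samples other than $x_j$, and put $r_j=y(x_j)-f_j(x_j)$.

Call an index $j$ \emph{good} if the following three conditions hold:
\begin{itemize}
\item the other $N$ samples have the properties in Lemma \ref{lem:good};
\item $x_j\in S$, and $x_j$ satisfies \eqref{eq:typical} for $f_j$ and $\Pi_j$;
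\item $\operatorname{sign}f_j(x_j)=y(x_j)$.
\end{itemize}
Each index fails to be good with probability at most $3\varepsilon+o(1)$. We can therefore fix a realization in which at most $5\varepsilon N$ indices are not good.

\emph{Coefficients at good indices.} The function $F-f_j$ is the projection of $c_jK(\cdot,x_j)$ onto the orthogonal complement of the other kernel functions. The corresponding projection of $K(\cdot,x_j)$ has norm $\Pi_j(x_j)$. Hence
\[
r_j=c_j\,\Pi_j(x_j)^2,\qquad\|F-f_j\|_\sigma=|r_j|/\Pi_j(x_j).
\]
For good $j$, we have $y(x_j)r_j=1-|f_j(x_j)|<1$, while $|r_j|\ge e^k>1$. Thus $y(x_j)r_j<0$. Using also \eqref{eq:power}, we get
\begin{equation}
\label{eq:coef}
c_j\,y(x_j)<0,\qquad|c_j|\ge e^{-Ck}\tau^{2m_0}|r_j| .
\end{equation}

By \eqref{eq:typical}, $\Pi_j^*\|F-f_j\|_\sigma\le2|r_j|/\lambda$ and $\|f_j\|_Q\le2|r_j|/\lambda$. Since $F-f_j$ vanishes at the other samples, it follows that $\|F\|_Q\le4|r_j|/\lambda$. Applying \eqref{eq:trunc} to $f_j$ and to $F-f_j$ then gives
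\begin{equation}
\label{eq:F}
\|T_MF\|_Q\le7|r_j|/\lambda\le e^{Ck}|r_j| .
\end{equation}

\emph{A test function.} Counting dimensions gives a polynomial $q$, of degree at most $\lceil(5\varepsilon N)^{1/D}\rceil$ in each variable, that vanishes at all samples whose index is not good and has $\|q\|_Q=1$. Set
\[
g(x)=x^1q(x)^2e^{-\|x\|^2/\sigma^2},\qquad m=2D\lceil(5\varepsilon N)^{1/D}\rceil+1 .
\]
The polynomial $x^1q^2$ has degree at most $m$. By the choice of $\varepsilon$, we have $4m\le\beta k/8+8D+4\le m_0$ for large $N$.

The sign of $x^1$ is the label. By \eqref{eq:coef}, every term of $\langle F,g\rangle_\sigma=\sum_ic_ig(x_i)$ is therefore nonpositive. Since $5\varepsilon<1/16$, Lemma \ref{lem:good}(a), applied to the samples left after removing any good index, provides a good index $j$ with $|q(x_j)|\ge(32D)^{-m_0}$. Keeping only this term yields
\begin{equation}
\label{eq:lower}
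|\langle F,g\rangle_\sigma|\ge e^{-Ck}\tau^{2m_0}|r_j| .
\end{equation}

\emph{An upper bound for the same inner product.} By \eqref{eq:native}, distinct monomials multiplied by $e^{-\|x\|^2/\sigma^2}$ are orthogonal. In $\langle F,g\rangle_\sigma$ we may thus replace $F$ by $p\,e^{-\|x\|^2/\sigma^2}$, where
\[
p=T_m\big(e^{\|x\|^2/\sigma^2}F\big)=T_m\big(e^{\|x\|^2/\sigma^2}\,T_MF\big).
\]
The sum of the absolute values of the Taylor coefficients is submultiplicative. Lemma \ref{lem:poly} and \eqref{eq:F} therefore give
\[
\|p\|_Q\le e^{D/\sigma^2}e^{DM}\|T_MF\|_Q\le e^{Ck}|r_j| .
\]
Apply Lemma \ref{lem:poly} to $p$ and to $x^1q^2$. Since $m\le k$, we obtain
\begin{equation}
\label{eq:upper}
|\langle F,g\rangle_\sigma|\le(1+D\tau^2/2)^{2m}\|p\|_Q\le e^{Ck}\tau^{4m}|r_j|\le e^{Ck}\tau^{m_0}|r_j| .
\end{equation}

Comparing \eqref{eq:lower} with \eqref{eq:upper} gives $\tau^{m_0}\le e^{Ck}$. Since $m_0\ge\beta k/8$, this bounds $\tau$ by a constant depending only on $D$. For sufficiently small $\rho$, that contradicts $\tau\ge1/\rho$.
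\end{proof}

\subsection{Proof of Corollary \ref{cor:window}}
\label{pf:window}

\begin{proof}
The range $1/(2D)<\theta<1/D$ is covered by Theorem \ref{thm:pos}(ii), and the range $\theta<1/(2D)$ by Theorem \ref{thm:neg}.

Let $\theta>1/D$. Theorem \ref{thm:cond} with $t=\log N$ gives $\log\|\Phi^{-1}\|\le C\log^2N$ with probability at least $1-1/N$. For fixed $a>0$, the test sample is at distance at least $a/k$ from all training samples with probability at least $1-Aa^D$. On both events,
\[
\|f(x)\|_\infty\le N\|\Phi^{-1}\|\,e^{-a^2/(k\sigma)^2}\longrightarrow0 .
\]
Since $a$ is arbitrary, $f(x)\to0$ in probability. The scales are therefore not admissible, as the example \eqref{eq:ex} shows.
\end{proof}

\end{document}
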